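# STRONG CONVERGENCE FOR QUASICONVEX GRADIENT SYSTEMS OF EXPANSIVE TYPE, WITH OPTIMAL VARIATION EXPONENTS FOR THE FORCING TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system

$$\dot u(t)=\nabla\phi(u(t))+f(t),\quad t\ge0,$$

in a real Hilbert space $H$, where $\phi$ is quasiconvex and of class $C^1$. If $f$ is integrable, every global solution either tends to infinity in norm or converges *strongly* to a critical point of $\phi$. In finite dimensions integrability is not needed: it suffices that the primitive of $f$ have finite $2$-variation. The exponent $2$ cannot be increased in any dimension at least two, and no exponent above $1$ suffices in infinite dimensions, even for convex functions with Lipschitz gradient. The alternative between escape and strong convergence also holds for continuous quasiconvex functions, with a normal cone in place of the gradient, and in discrete time with arbitrary nonnegative step sizes. This strengthens a weak convergence theorem of Djafari Rouhani and Rahimi Piranfar and solves their open problem.

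*2020 Mathematics Subject Classification.* 34G20, 34G25, 39A30, 37N40.

*Key words and phrases.* Expansive gradient system; quasiconvex function; strong convergence; $q$-variation; nonintegrable forcing.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The classical theory of the dissipative system $\dot u+\partial\phi(u)\ni f$, with $\phi$ proper, convex and lower semicontinuous, is presented in [4]. For $f=0$, Bruck [5] proved that the trajectories converge weakly if $\phi$ has a minimizer, and Baillon [2] showed that they need not converge strongly. Goudou and Munier [11] treated smooth *quasiconvex* functions, that is, functions whose sublevel sets are convex.

Djafari Rouhani and Rahimi Piranfar [9] investigated the expansive system

$$\dot u(t)=\nabla\phi(u(t))+f(t),\quad t\ge0. \tag{1.1}$$

They assumed that $\phi$ is quasiconvex, $\nabla\phi$ is Lipschitz and $f\in W^{1,1}((0,\infty);H)$. By their main result [9, Theorem 2.4], either $\|u(t)\|\to\infty$ or $u(t)$ converges weakly to a critical point. They obtained strong convergence when the limit is not a minimizer, or under an extra assumption of compactness, nonempty interior or strong quasiconvexity. Their discrete result [9, Theorem 3.6] also requires

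$$L(u_n)=\{y\in H:\phi(y)\le\phi(u_n)\text{ for all large }n\}$$

to be nonempty, and they asked whether this follows from $\liminf\|u_n\|<\infty$. These are the strongest results on (1.1) and its discretization that we know of.

We show that the convergence is always strong, and we determine how far the condition on $f$ can be relaxed in the scale of $q$-variation. For locally integrable $f$ and $1\le q<\infty$, set

$$V_q(f;s,t)=\sup_{s=t_0<\dots<t_k=t}\Big(\sum_{i<k}\Big\|\int_{t_i}^{t_{i+1}}f\Big\|^q\Big)^{1/q},$$

and let $V_q(f;s,\infty)=\sup_tV_q(f;s,t)$ and $V_q(f)=V_q(f;0,\infty)$. For a sequence $(f_n)$ we use integer partitions and the sums $\sum_{t_i\le n<t_{i+1}}f_n$. The quantity $V_q$ is a seminorm, it is nonincreasing in $q$, and $V_1$ is the $L^1$ or $\ell^1$ norm. We call $q$ *admissible* in each of the following cases:

- $H$ is arbitrary and $q=1$;
- $\dim H=d<\infty$ and $1\le q\le2$;
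- $\dim H=1$ and $1\le q<\infty$.

We put $C=1$ if $q=1$ or $\dim H=1$, and $C=3\cdot2^{14d}$ in the other admissible cases.

Unless stated otherwise, **$\phi:H\to\mathbb R$ is only assumed continuous and quasiconvex**. Define

$$S(x)=\begin{cases}\{y:\phi(y)\le\phi(x)\}&\text{if $x$ is a local minimizer of $\phi$},\\ \overline{\{y:\phi(y)<\phi(x)\}}&\text{otherwise},\end{cases}$$

$$N(x)=\{\xi\in H:\langle\xi,x-y\rangle\ge0\ \ \forall y\in S(x)\}.$$

This is a variant of the normal operator of Aussel and Hadjisavvas [1].

Section 2 deals with the inclusion $\dot u\in N(u)+f$, which contains (1.1). If $V_q(f)<\infty$ for an admissible $q$, each solution escapes to infinity or converges strongly (Theorem 2.5). For every other $q$ this statement is false (Theorem 2.7). Section 3 gives the discrete results and answers the question from [9].

The case $q=1$ of our basic inequality is that of [9, Propositions 2.1 and 3.2], used here on finite time intervals. Comparison with the lowest point of an arc comes from the theory of self-contracted curves [8, 13], and the use of a ball inside a sublevel set is classical [4, 11]. Driving paths of finite $q$-variation have been used in reflection problems and sweeping processes [6, 10]. The main new ingredient is Lemma 2.1, a bound for the work done by the forcing term in terms of $V_2(f)$. Young's inequality [14] does not provide such a bound, since it fails for two paths of finite $2$-variation.

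For locally Lipschitz $\phi$, we write $\phi^\circ(x;v)$ for Clarke's directional derivative and $\partial\phi(x)=\{\xi:\langle\xi,v\rangle\le\phi^\circ(x;v)\ \forall v\}$. Recall that $\phi^\circ$ is upper semicontinuous, and that $\partial\phi=\{\nabla\phi\}$ if $\phi\in C^1$; see [7].

**Lemma 1.1.** (i) *The set $S(x)$ contains $x$, $\operatorname{argmin}\phi$, and every $y$ with $\phi(y)<\phi(x)$. The sets $S(x)$, $x\in H$, are totally ordered by inclusion.*

(ii) *If $\phi$ is locally Lipschitz, then $\partial\phi(x)\subset N(x)$.*

*Proof.* (i) The first assertion follows from the definition. If $\phi(x)<\phi(x')$, then $S(x)\subset\{\phi\le\phi(x)\}\subset S(x')$. At a given level there are only two possible sets, and they are nested.

(ii) Suppose that $\phi(y)<\phi(x)$, or that $x$ is a local minimizer and $\phi(y)\le\phi(x)$. In both cases $\phi(y)\le\phi(x')$ for $x'$ near $x$, so $\phi(x'+t(y-x'))\le\phi(x')$ for $0<t<1$. If $K$ is a local Lipschitz constant and $t$ is small, then

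$$\phi(x'+t(y-x))-\phi(x')\le Kt\|x'-x\|.$$

Hence $\phi^\circ(x;y-x)\le0$, and $\langle\xi,x-y\rangle\ge0$ for $\xi\in\partial\phi(x)$. The points $y$ considered are dense in $S(x)$. □

**Lemma 1.2.** (i) *$V_q(f;s,t)^q$ is superadditive in the interval $[s,t]$. If $V_q(f)<\infty$, then $V_q(f;s,\infty)\to0$ as $s\to\infty$. The same holds for sequences.*

(ii) *If a locally integrable function $h$ vanishes outside nonoverlapping bounded intervals $I_k$, and $\int_{I_k}h=0$ for all $k$, then*

$$V_q(h)^q\le2^{q-1}\sum_k\Big(\int_{I_k}\|h\|\Big)^q.$$

*Proof.* (i) Superadditivity follows by joining partitions. It gives $V_q(f;s,\infty)^q\le V_q(f)^q-V_q(f;0,s)^q\to0$.

(ii) The integral of $h$ over an interval of a partition reduces to at most two integrals, each over a subinterval of some $I_k$. Apply $\|a+b\|^q\le2^{q-1}(\|a\|^q+\|b\|^q)$. The subintervals lying in a fixed $I_k$ do not overlap, so the corresponding $q$-th powers sum to at most $(\int_{I_k}\|h\|)^q$. □

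## 2. Continuous case

Let $f\in L^1_{\rm loc}([0,\infty);H)$. A solution of

$$\dot u(t)\in N(u(t))+f(t)\quad\text{for a.e. }t\ge0 \tag{2.1}$$

is understood to be locally absolutely continuous on $[0,\infty)$. Our results apply to every such solution; we do not address existence.

We begin with finite sequences. Let $a\le b$ be integers, and let $u_n,\xi_n,f_n\in H$ and numbers $e_n\ge0$ be given, with

$$u_{n+1}=u_n+\xi_n+f_n,\quad a\le n<b. \tag{2.2}$$

Call $y$ a *base point* on an integer interval $[s,t]\subset[a,b]$ if

$$\langle\xi_n,u_n-y\rangle+e_n\ge0\quad\text{for }s\le n<t.$$

We say that the data form a *chain* if, on every such interval, one of $u_s,\dots,u_t$ is a base point. The errors $e_n$ are included to permit an induction on the dimension. Write

$$e(s,t)=\sum_{s\le n<t}e_n,\qquad T_y(s,t)=\sum_{s\le n<t}\langle f_n,u_n-y\rangle .$$

We have $\frac12\|u_{n+1}-y\|^2\ge\frac12\|u_n-y\|^2+\langle\xi_n+f_n,u_n-y\rangle$. Thus every base point $y$ on $[s,t]$ satisfies

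$$0\le\sum_{s\le n<t}\big(\langle\xi_n,u_n-y\rangle+e_n\big)\le\tfrac12\|u_t-y\|^2-\tfrac12\|u_s-y\|^2+e(s,t)+|T_y(s,t)|. \tag{2.3}$$

**Lemma 2.1.** *Let $\dim H=d<\infty$ and $\Lambda_d=2^{14d}$. Let $y$ be a base point of a chain on $[a,b]$, and put $R=\max_n\|u_n-y\|$ and $V=V_2(f;a,b)$. Then*

$$|T_y(a,b)|\le\Lambda_dV\sqrt{R^2+e(a,b)+\Lambda_d^2V^2}.$$

*Proof.* The case $d=0$ is trivial. Assume the result in dimension $d-1$, and translate so that $y=0$. Put

$$\Lambda=\Lambda_{d-1},\qquad\gamma=\tfrac1{200},\qquad\kappa(s,t)=e(s,t)+\Lambda^2V_2(f;s,t)^2 .$$

The function $\kappa$ is superadditive.

*Step 1: an estimate in an annulus.* Suppose that $r>0$, that $r/2\le\|u_n\|\le2r$ for $s\le n\le t$, and that $\kappa(s,t)\le\gamma^2r^2$. Writing $T=T_0(s,t)$ and $v=V_2(f;s,t)$, we claim that

$$|T|\le54\Lambda rv. \tag{2.4}$$

Note that $v\le\Lambda v\le\gamma r$. All sums in this step run over $[s,t)$.

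Choose a base point $w$ on $[s,t]$ among $u_s,\dots,u_t$. Set $\nu=w/\|w\|$ and $\ell=\sum|\langle\xi_n,\nu\rangle|$. In the identity

$$\langle\xi_n,w\rangle=\big(\langle\xi_n,u_n\rangle+e_n\big)-\big(\langle\xi_n,u_n-w\rangle+e_n\big),$$

both brackets are nonnegative. We apply (2.3) to $0$ and to $w$, and use $|T_w(s,t)|\le|T|+2rv$. This gives

$$\tfrac r2\,\ell\le2r^2+8r^2+2e(s,t)+2rv+2|T|\le11r^2+2|T|. \tag{2.5}$$

Let $Q$ be the orthogonal projection onto $\nu^\perp$, and put $\alpha_n=\langle f_n,\nu\rangle$. Then $T=T'+T''$, where

$$T'=\sum\alpha_n\langle u_n,\nu\rangle,\qquad T''=\sum\langle Qf_n,Qu_n\rangle.$$

By (2.2),

$$T'=\langle u_s,\nu\rangle\sum_n\alpha_n+\sum_j\langle\xi_j,\nu\rangle\sum_{n>j}\alpha_n+\frac12\Big[\Big(\sum_n\alpha_n\Big)^2-\sum_n\alpha_n^2\Big].$$

Therefore $|T'|\le2rv+\ell v+v^2/2\le v(3r+\ell)$.

To estimate $T''$, put $e_n'=e_n+4r|\langle\xi_n,\nu\rangle|$. Whenever $\|z\|\le2r$, we have

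$$\langle Q\xi_n,Qu_n-Qz\rangle+e_n'\ge\langle\xi_n,u_n-z\rangle+e_n.$$

Hence $(Qu_n,Q\xi_n,Qf_n,e_n')$ is a chain on $[s,t]$ in $\nu^\perp$, and $0$ is a base point for it. By the induction hypothesis,

$$|T''|\le\Lambda v\sqrt{4r^2+4r\ell+\kappa(s,t)}\le\Lambda v(3r+\ell).$$

Thus $|T|\le2\Lambda v(3r+\ell)$. Inserting this in (2.5) yields $\ell\le22r+8\gamma(3r+\ell)$. So $\ell\le24r$, which proves (2.4).

*Step 2: decomposition of $[a,b]$.* We may assume $a<b$. Let $n_0=a$, and write $r_i=\|u_{n_i}\|$. If $n_i<b$, let $n_{i+1}$ be the first $n\in(n_i,b]$ for which

$$\|u_n\|\ge2r_i,\quad\text{or}\quad\kappa(n_i,n)\ge\gamma^2r_i^2,\quad\text{or}\quad\|u_n\|\le r_i/2. \tag{2.6}$$

If there is no such $n$, let $n_{i+1}=b$. The process ends with $n_k=b$. Denote by $T_i,v_i,\kappa_i$ the values of $T_y,V_2,\kappa$ on $[n_i,n_{i+1}]$.

If $r_i>0$, Step 1 applies on $[n_i,n_{i+1}-1]$, and the remaining term of $T_i$ has modulus at most $2r_iv_i$. If $r_i=0$, then $n_{i+1}=n_i+1$ and $T_i=0$. In both cases,

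$$|T_i|\le56\Lambda r_iv_i. \tag{2.7}$$

Let $i\le k-2$, so that one of the conditions (2.6) holds at $n_{i+1}$. If $\kappa_i<\gamma^2r_i^2$, then (2.3) and (2.7) give

$$r_{i+1}^2\ge(1-2\gamma^2-112\gamma)r_i^2>r_i^2/4,$$

and therefore the first condition must hold. It follows that

$$r_i^2\le\tfrac14r_{i+1}^2+\gamma^{-2}\kappa_i\quad\text{for all }i\le k-2.$$

Since $r_{k-1}\le R$, the sum $\Sigma=\sum_{i<k}r_i^2$ satisfies $\frac34\Sigma\le R^2+\gamma^{-2}\kappa(a,b)$. By (2.7), the Cauchy–Schwarz inequality and $\sum v_i^2\le V^2$,

$$|T_y(a,b)|\le56\Lambda V\sqrt\Sigma\le56\cdot200\sqrt{4/3}\;\Lambda V\sqrt{R^2+\kappa(a,b)}.$$

The numerical factor is less than $2^{14}$, and the induction is complete. □

**Lemma 2.2.** *Let $q$ be admissible. Suppose that (2.2) holds, with $\xi_n\in N(u_n)$ and $y\in S(u_n)$ for $a\le n<b$. Then*

$$\|u_a-y\|\le\|u_b-y\|+CV_q(f;a,b).$$

*Proof.* We have $\langle\xi_n,u_n-y\rangle\ge0$. Hence

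$$\|u_n-y\|\le\|u_n+\xi_n-y\|\le\|u_{n+1}-y\|+\|f_n\|,$$

and summation settles the case $q=1$.

If $H=\mathbb R$, we may assume $u_a>y$. Let $m$ be the first index with $u_m\le y$, or $m=b$ if there is none. Then $\xi_n\ge0$ for $a\le n<m$, so

$$u_a-y\le u_m-y+V_q(f;a,b)\le|u_b-y|+V_q(f;a,b).$$

Finally, let $\dim H=d<\infty$ and $q\le2$. Take $e_n=0$. On any subinterval, a point $u_j$ with the smallest set $S(u_j)$ is a base point, by Lemma 1.1(i). So the data form a chain. Let $R=\|u_m-y\|$ be the largest of the distances $\|u_n-y\|$, and put $\beta=\Lambda_dV_2(f;a,b)$. Lemma 2.1 and (2.3), applied on $[m,b]$, give

$$R^2\le\|u_b-y\|^2+2\beta\sqrt{R^2+\beta^2}.$$

Equivalently, $(\sqrt{R^2+\beta^2}-\beta)^2\le\|u_b-y\|^2+2\beta^2$. Thus $R\le\|u_b-y\|+3\beta$, and we conclude using $V_2\le V_q$. □

**Proposition 2.3.** *Let $q$ be admissible and let $u$ solve (2.1). If $y\in S(u(\tau))$ for all $\tau\in[s,t]$, then*

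$$\|u(s)-y\|\le\|u(t)-y\|+CV_q(f;s,t).$$

*Proof.* Assume $s<t$. Put $\xi=\dot u-f$, redefined as $0$ on a null set so that $\xi(\tau)\in N(u(\tau))$ everywhere. For $m\ge2$, $h=(t-s)/m$ and $\theta\in(0,h)$, consider the partition

$$t_0=s,\qquad t_n=s+\theta+(n-1)h\quad(1\le n\le m),\qquad t_{m+1}=t.$$

Set $\xi_0=\xi_m=0$ and $\xi_n=h\xi(t_n)$ for $0<n<m$. Let $\delta_n=\int_{t_n}^{t_{n+1}}\xi-\xi_n$. Then

$$\frac1h\int_0^h\sum_{n=1}^{m-1}\|\delta_n\|\,d\theta\le\sup_{0\le\sigma\le h}\int_s^{t-h}\|\xi(\tau+\sigma)-\xi(\tau)\|\,d\tau .$$

The right side tends to $0$ as $m\to\infty$, by continuity of translations in $L^1$. Also $\delta_0,\delta_m\to0$ uniformly in $\theta$. Given $\eta>0$, we can therefore choose $m$ and $\theta$ with $\sum_n\|\delta_n\|<\eta$.

The points $u_n=u(t_n)$ satisfy (2.2) with $\xi_n\in N(u_n)$ and $f_n=\int_{t_n}^{t_{n+1}}f+\delta_n$. The value of $V_q$ for this sequence is at most $V_q(f;s,t)+\eta$. Apply Lemma 2.2 and let $\eta\to0$. □

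The next proposition serves for both continuous and discrete time.

**Proposition 2.4.** *Let $J=[0,\infty)$ or $J=\{0,1,2,\dots\}$, and let $u:J\to H$ be continuous. Let $\varepsilon:J\to[0,\infty)$ tend to $0$ at infinity. Assume that*

$$\|u(s)-y\|\le\|u(t)-y\|+\varepsilon(s) \tag{2.8}$$

*whenever $s\le t$ and $y\in S(u(\tau))$ for all $\tau\in[s,t]\cap J$.*

(i) *If $\liminf_{t\to\infty}\phi(u(t))=\inf\phi$, then $u$ converges strongly to some $p\in\operatorname{argmin}\phi$, and $\|u(s)-p\|\le\varepsilon(s)$ for all $s$.*

(ii) *Otherwise, either $\|u(t)\|\to\infty$ or $u$ converges strongly.*

*Proof.* All times are taken in $J$.

(i) We first find $s_0$ and times $t_k\to\infty$ such that

$$u(t_k)\in S(u(\tau))\quad\text{for }s_0\le\tau\le t_k. \tag{2.9}$$

If $u$ meets $\operatorname{argmin}\phi$ at arbitrarily large times, we use such times. If not, choose $s_0$ with $\phi(u(\tau))>\inf\phi$ for $\tau\ge s_0$. Let $t_k$ be the first time at which $\phi\circ u$ attains its minimum on $[s_0,s_0+k]$. Then (2.9) holds by Lemma 1.1(i). Moreover $\phi(u(t_k))\to\inf\phi$, whereas the minimum over any fixed interval $[s_0,T]$ exceeds $\inf\phi$. Hence $t_k\to\infty$.

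Now (2.8), with $t=t_k$ and $y=u(t_k)$, gives $\|u(s)-u(t_k)\|\le\varepsilon(s)$ for $s_0\le s\le t_k$. Consequently,

$$\|u(s)-u(s')\|\le\varepsilon(s)+\varepsilon(s')\quad\text{for all }s,s'\ge s_0.$$

So $u$ has a strong limit $p$, and $\phi(p)=\inf\phi$ by continuity. For the estimate, take $y=p$ in (2.8) and let $t\to\infty$.

(ii) Choose $y$ with $\phi(y)<\liminf\phi(u(t))$. By continuity, there are $r>0$ and $s_0$ such that the closed ball $\overline B(y,r)$ lies in $S(u(t))$ for all $t\ge s_0$. By (2.8), $\|u(t)-y\|$ has a limit in $[0,\infty]$. If the limit is infinite, we are done.

Otherwise $M=r+\sup_t\|u(t)-y\|$ is finite. For $s_0\le s<t$ with $u(s)\ne u(t)$, apply (2.8) to the point

$$z=y+r\frac{u(t)-u(s)}{\|u(t)-u(s)\|}.$$

We obtain

$$\|u(s)-y\|^2-\|u(t)-y\|^2+2r\|u(t)-u(s)\|=\|u(s)-z\|^2-\|u(t)-z\|^2\le2M\varepsilon(s).$$

Thus $u$ satisfies the Cauchy criterion. □

**Theorem 2.5.** *Let $\phi:H\to\mathbb R$ be continuous and quasiconvex, and let $V_q(f)<\infty$ for an admissible $q$. Every solution $u$ of (2.1) has the following properties.*

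(i) *Either $\|u(t)\|\to\infty$, or $u(t)$ converges strongly to some $p\in H$.*

(ii) *If $\liminf_{t\to\infty}\phi(u(t))=\inf\phi$, then the second alternative holds, $p\in\operatorname{argmin}\phi$, and*

$$\|u(t)-p\|\le CV_q(f;t,\infty)\quad\text{for all }t\ge0.$$

(iii) *If $\phi$ is locally Lipschitz, $\dot u-f\in\partial\phi(u)$ a.e., and $u(t)\to p$, then $0\in\partial\phi(p)$.*

*In particular, if $\phi$ is also of class $C^1$, every solution of (1.1) with $\liminf_{t\to\infty}\|u(t)\|<\infty$ converges strongly to a zero of $\nabla\phi$.*

*Proof.* By Lemma 1.2(i) and Proposition 2.3, Proposition 2.4 applies with $\varepsilon(s)=CV_q(f;s,\infty)$. This proves (i) and (ii).

For (iii), suppose $0\notin\partial\phi(p)$. Then $\phi^\circ(p;v)<0$ for some $v$. By upper semicontinuity, there is $\delta>0$ with $\langle\dot u(t)-f(t),v\rangle\le-\delta$ for almost all large $t$. This is impossible, because $u(t)-\int_0^tf$ is bounded. The last assertion now follows from Lemma 1.1(ii). □

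The case $q=1$ already contains [9, Theorem 2.4], and it removes the extra assumptions used for strong convergence in [9, Theorems 2.7 and 2.8]. When the limit is a minimizer, which is the case where [9, Theorem 2.4] gives only weak convergence, we obtain

$$\|u(t)-p\|\le\int_t^\infty\|f(\tau)\|\,d\tau .$$

Equality holds if $\phi=0$ and $f$ takes its values in a ray from the origin.

**Example 2.6.** Let $\dim H<\infty$, $v\ne0$, and $f(t)=(1+t)^{-\beta}(\sin t)\,v$ with $1/2<\beta\le1$. Then $f$ is not integrable. On $[2k\pi,2(k+1)\pi)$, put $h(t)=(1+2k\pi)^{-\beta}(\sin t)\,v$. The difference $f-h$ is integrable, and $V_2(h)<\infty$ by Lemma 1.2(ii). Hence Theorem 2.5 applies.

We now show that the list of admissible exponents cannot be enlarged. In part (ii) below, a convex set is generated from a curve passing through many almost orthogonal directions. This idea is in the spirit of the counterexamples of Baillon [2] and Hundal [12].

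**Theorem 2.7.** *In each of the following cases there exist a convex function $\phi$ with Lipschitz gradient, a piecewise continuous $f$, and a solution $u$ of (1.1) with the stated properties.*

(i) *If $\dim H\ge2$: $V_q(f)<\infty$ for every $q>2$, and $u$ is bounded but does not converge weakly.*

(ii) *If $\dim H=\infty$: $V_q(f)<\infty$ for every $q>1$, while $\liminf_{t\to\infty}\|u(t)\|=0$ and $\limsup_{t\to\infty}\|u(t)\|=\infty$.*

*Proof.* In both cases we construct $\phi$ and a piecewise $C^1$ curve $u$, and then set $f=\dot u-\nabla\phi(u)$.

(i) By composing with an orthogonal projection, it suffices to treat $H=\mathbb R^2$. With $w_n=10^{-n}$, define

$$\phi(x,y)=\frac12\sum_{m\ge1}\sum_{\sigma=\pm1}w_m\big[\sigma y+(-1)^mw_mx-3w_m\big]_+^2 .$$

This function is convex and even in $y$, and its gradient is Lipschitz because $\sum w_m<\infty$.

Consider a point $(x,5w_n)$ with $0\le x\le1$. The terms with $\sigma=-1$ or $m<n$ vanish there. For $\sigma=1$, the positive part lies in $[w_n,3w_n]$ if $m=n$, and in $[0,5w_n]$ if $m>n$. Since $\sum_{m>n}w_m=w_n/9$ and $\sum_{m>n}w_m^2=w_n^2/99$, we have at this point

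$$\tfrac12w_n^3\le(-1)^n\phi_x\le4w_n^3,\qquad|\phi_y|\le4w_n^2. \tag{2.10}$$

Put $\tau=w_n^2/(2|\phi_x(x,5w_n)|)$, so that $1\le\tau\le1/w_n$. A *cycle of order $n$* starting at $(x,5w_n)$ consists of four stages:

1. rest for time $\tau$;
2. move linearly to $(x,-5w_n)$;
3. rest for time $\tau$;
4. move linearly to $(x+(-1)^nw_n^2,\,5w_n)$.

Start at $(1,5w_1)$. For $n=1,2,\dots$, perform $w_n^{-2}$ cycles of order $n$, and then move vertically to height $5w_{n+1}$. Let the $j$-th move of the whole construction take time $2^{-j}$. The resulting curve $u$ is defined on $[0,\infty)$ and is bounded. Its first coordinate takes both values $0$ and $1$ at arbitrarily large times.

Define $h=-\nabla\phi(u)$ during rests, $h=\dot u$ during the moves within cycles, and $h=0$ elsewhere. Then $f-h$ is integrable, because the moves have finite total duration and the moves outside cycles have finite total length. Over a cycle $I$ of order $n$, evenness in $y$ and (2.10) give

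$$\int_Ih=\big((-1)^nw_n^2-2\tau\phi_x(x,5w_n),\,0\big)=0,\qquad\int_I\|h\|\le21w_n+w_n^2+8w_n\le30w_n.$$

By Lemma 1.2(ii), $V_q(h)^q\le2^{q-1}30^q\sum_nw_n^{q-2}$, which is finite for $q>2$.

(ii) Define a smooth curve $g$ in $L^2(\mathbb R)$ by $g(\theta)(x)=(2/\pi)^{1/4}e^{-(x-\theta)^2}$. Then

$$\langle g(\theta),g(\tau)\rangle=e^{-(\tau-\theta)^2/2},\qquad\langle g'(\theta),g(\tau)\rangle=(\tau-\theta)e^{-(\tau-\theta)^2/2}. \tag{2.11}$$

We first build a single loop. Fix $n\ge1$, let $m=2^n$, and let $\mu\in(0,1]$ be small. For $0\le\theta\le m$, put

$$\zeta(\theta)=e^{m\theta}\big(g'(\theta)+g(\theta)/m\big),\qquad\rho(\theta)=\mu+n\sin(\pi\theta/m),\qquad U=\mu\zeta+\rho g.$$

Let $K_n$ be the closed convex hull of $\{0\}\cup\mu\zeta([0,m])$, and let $P_{K_n}$ be the metric projection onto it. We have $(1+ms)e^{-s^2/2}\le e^{ms}$ for all real $s$. Hence (2.11) implies

$$\langle\zeta(\theta),g(\tau)\rangle\le e^{m\tau}/m=\langle\zeta(\tau),g(\tau)\rangle .$$

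So $g(\tau)$ is an outer normal to $K_n$ at $\mu\zeta(\tau)$, and $P_{K_n}U=\mu\zeta$. Also $\|U(m/2)\|\ge\langle U(m/2),g(m/2)\rangle\ge n$.

The loop runs linearly from $0$ to $U(0)$ in unit time. It then follows $U$, with time determined by $dt/d\theta=\rho(\theta)e^{-m\theta}/\mu$. Finally it returns linearly from $U(m)$ to $0$ in unit time. Let $f_n=\dot u-P_{K_n}u$ along this loop. On the middle part,

$$f_n\,dt=(\mu\zeta'+\alpha g)\,d\theta,\qquad\text{where }\alpha=\rho'-\rho/m\text{ and }|\alpha|\le6n/m.$$

Since $\|P_{K_n}x\|\le\|x\|$, the two segments and the term $\mu\zeta'$ together have $L^1$ norm at most

$$2\|U(0)\|+2\|U(m)\|+\mu\int_0^m\|\zeta'\|.$$

This is $O(\mu)$ for fixed $n$, and we choose $\mu$ so that it is at most $1/m$. For $0\le a<b\le m$ and $1<q\le2$, (2.11) gives

$$\Big\|\int_a^b\alpha g\,d\theta\Big\|\le\frac{6n}m\min\big\{b-a,\,(2\pi)^{1/4}\sqrt{b-a}\big\}\le\frac{12n}m(b-a)^{1/q}.$$

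The $q$-variation of a path is unaffected by a change of time. Therefore

$$V_q(f_n)\le13n\,2^{-n(1-1/q)}. \tag{2.12}$$

Now choose mutually orthogonal closed subspaces $H_n\subset H$, each isometric to $L^2(\mathbb R)$, and place the $n$-th construction in $H_n$. The set

$$K=\Big\{\sum_nx_n:\ x_n\in K_n,\ \sum_n\|x_n\|^2<\infty\Big\}$$

is closed and convex. Since every $K_j$ contains $0$, we have $P_K=P_{K_n}$ on $H_n$. The function

$$\phi(x)=\sup_{z\in K}\big(\langle x,z\rangle-\tfrac12\|z\|^2\big)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,K)^2$$

is convex, and its gradient is the nonexpansive map $P_K$; see [3]. Let $u$ traverse the loops in succession. Each loop lasts at least two time units, starts and ends at $0$, and reaches norm at least $n$. By (2.12), $V_q(f)\le\sum_nV_q(f_n)<\infty$ for $1<q\le2$, and hence for all $q>1$. □

**Remark 2.8.** In infinite dimensions, continuity of $\phi$ in Theorem 2.5 cannot be weakened to lower semicontinuity, even for $f=0$. With $g$ as above, let

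$$D_t=\{x:\langle g'(s),x\rangle\le0\ \ \forall s\ge t\},\qquad\phi(x)=\inf\big(\{\arctan t:x\in D_t\}\cup\{\pi/2\}\big).$$

Then $\{\phi\le\arctan t\}=D_t$ for all real $t$, so $\phi$ is quasiconvex and lower semicontinuous. By (2.11), $g(t)\in D_t$ and $\langle g'(t),g(t)\rangle=0$. Hence $S(g(t))\subset D_t$ and $g'(t)\in N(g(t))$. Thus $g$ solves (2.1) with $f=0$, stays on the unit sphere, and has no strong limit.

## 3. Discrete case

The discrete counterpart of (2.1) is

$$u_{n+1}-u_n\in N(u_n)+f_n,\quad n\ge0. \tag{3.1}$$

For locally Lipschitz $\phi$, Lemma 1.1(ii) shows that it includes the scheme

$$u_{n+1}-u_n\in\lambda_n\partial\phi(u_n)+f_n,\qquad\lambda_n\ge0. \tag{3.2}$$

**Theorem 3.1.** *Let $\phi:H\to\mathbb R$ be continuous and quasiconvex, and let $f=(f_n)$ satisfy $V_q(f)<\infty$ for an admissible $q$. Every solution of (3.1) has the following properties.*

(i) *Either $\|u_n\|\to\infty$, or $u_n$ converges strongly to some $p\in H$.*

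(ii) *If $\liminf\phi(u_n)=\inf\phi$, then $u_n\to p\in\operatorname{argmin}\phi$ and $\|u_n-p\|\le CV_q(f;n,\infty)$ for all $n$.*

(iii) *If $\phi$ is locally Lipschitz, (3.2) holds with $\sum\lambda_n=\infty$, and $u_n\to p$, then $0\in\partial\phi(p)$.*

*Proof.* Parts (i) and (ii) follow from Lemmas 1.2(i) and 2.2 and Proposition 2.4. Suppose that $0\notin\partial\phi(p)$ in (iii). As in Theorem 2.5, there are $v\in H$ and $\delta>0$ with

$$\langle u_{n+1}-u_n-f_n,v\rangle\le-\delta\lambda_n\quad\text{for all large }n.$$

Summing contradicts the boundedness of $u_n-\sum_{j<n}f_j$. □

The next corollary, with $q=1$, answers the open problem of [9] affirmatively. The condition $\liminf\|u_n\|<\infty$ is not needed.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, every solution of (3.1) satisfies $L(u_n)\ne\emptyset$.*

*Proof.* If $\liminf\phi(u_n)>\inf\phi$, take any $y$ with $\phi(y)<\liminf\phi(u_n)$. Otherwise Theorem 3.1(ii) provides a minimizer, and every minimizer belongs to $L(u_n)$. □

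**Remark 3.3.** The condition $\sum\lambda_n=\infty$ cannot be dropped from Theorem 3.1(iii), as $\phi(x)=x$ and $f_n=0$ show.

The exponents are also optimal in discrete time. Take either curve from Theorem 2.7, and choose times $s_j\uparrow\infty$ such that $u(s_j)$ neither converges weakly nor tends to infinity in norm. On each $[s_j,s_{j+1}]$, use the discretization in the proof of Proposition 2.3 with $\eta=2^{-j}$. This produces a solution of (3.2) which has $(u(s_j))$ as a subsequence. Its forcing sequence has finite $V_q$ whenever $f$ does.

## 4. Conclusions

For continuous quasiconvex potentials, finiteness of $V_q(f)$ forces every trajectory to escape to infinity or converge strongly exactly when $q$ is admissible. The admissible exponents are $q=1$ in infinite dimensions, $1\le q\le2$ in finite dimensions at least two, and all finite $q\ge1$ on the line. The classification is the same in continuous and discrete time.

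We have not tried to optimize the constant $3\cdot2^{14d}$. We also do not know whether an exponent above $1$ becomes sufficient in infinite dimensions when $f$ takes its values in a fixed finite-dimensional subspace.
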